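# Hüsler–Reiss Limits without Triangular Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract:** For each $\lambda\in(0,\infty)$ we construct a single stationary bivariate Gaussian sequence whose linearly normalised componentwise maxima converge to the Hüsler–Reiss distribution $H_\lambda$. Its correlations tend to zero and are bounded by $\omega(k)/\ln k$, where $\omega$ is any prescribed positive sequence tending to infinity. This is optimal: no such sequence exists if one component has correlations of order $O(1/\ln k)$. A second example, ergodic but not mixing, attains $H_\lambda$ with the classical scaling constants. No stationary Gaussian sequence attains it with both the classical scaling and the classical centring. For Gaussian arrays whose cross-correlations at non-zero lags stay away from 1, we also prove that the Hüsler–Reiss condition is necessary for the limit $H_\lambda$ under the classical normalisation, with no decay assumption.

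## 1. Introduction and Main Results

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\Psi=1-\Phi$. For $\lambda\in(0,\infty)$ the Hüsler–Reiss distribution is
$$
H_\lambda(x,y)=\exp\Big(-\Phi\Big(\lambda+\frac{y-x}{2\lambda}\Big)e^{-x}-\Phi\Big(\lambda+\frac{x-y}{2\lambda}\Big)e^{-y}\Big)
=\exp\big(-\mathbb E\max(e^{-x},e^{T-y})\big),\tag{1.1}
$$
where $T\sim N(-2\lambda^2,4\lambda^2)$. Its margins are the Gumbel law $\Lambda(x)=\exp(-e^{-x})$. The classical normalisation of Gaussian maxima is
$$
u_n(x)=a_nx+b_n,\qquad a_n=(2\ln n)^{-1/2},\qquad b_n=a_n^{-1}-\tfrac12a_n\ln(4\pi\ln n).
$$

Sibuya (1960) proved that the componentwise maxima of iid Gaussian pairs with correlation less than 1 are asymptotically independent. This persists for stationary sequences under the condition of Berman (1964); see Amram (1985). To obtain a dependent limit, Hüsler and Reiss (1989) let the correlation $\rho_0(n)$ change with the sample size. They showed that $H_\lambda$ arises when
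$$
\lim_{n\to\infty}(1-\rho_0(n))\ln n=\lambda^2.\tag{1.2}
$$

Hashorva and Weng (2013) introduced serial dependence into the rows of this triangular array. Under (1.2) and their Berman-type Assumption A1, the limit remains $H_\lambda$, and maxima and minima are asymptotically independent. Under their Assumption A2, where the correlation at lag $k$ behaves like $\tau_{ij}/\ln k$, the limit is a Gaussian mixture of Hüsler–Reiss laws. Later work allows clustering (Hashorva et al. (2015)) or non-identically distributed vectors (Engelke et al. (2015)). In all these results the model changes with $n$.

We ask whether the array is still needed once serial dependence is allowed. Throughout, a *standard sequence* is one fixed stationary Gaussian sequence $(X_k^{(1)},X_k^{(2)})$, $k\in\mathbb Z$, with zero means and unit variances. Write $\rho_{ij}(k)=\mathbb E X_0^{(i)}X_k^{(j)}$ and
$$
M_n^{(i)}=\max_{1\le k\le n}X_k^{(i)},\qquad m_n^{(i)}=\min_{1\le k\le n}X_k^{(i)},\qquad
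\mathbf M_n=\big(M_n^{(1)},M_n^{(2)},-m_n^{(1)},-m_n^{(2)}\big).
$$
Let $H_\lambda\otimes H_\lambda$ be the distribution function $H_\lambda(x_1,x_2)H_\lambda(y_1,y_2)$ on $\mathbb R^4$. Convergence in distribution is denoted by $\Rightarrow$, and scalars act on vectors coordinatewise.

**Theorem 1.1.** *Let $\lambda\in(0,\infty)$ and $\rho_0\in(-1,1)$, and let $\omega(k)>0$ tend to infinity. There is a standard sequence with $\rho_{12}(0)=\rho_0$, $\rho_{ij}(k)=\rho_{ij}(-k)\to0$ as $k\to\infty$, and*
$$
0\le\rho_{ij}(k)\le\frac{\omega(k)}{\ln k},\qquad k\ge2,\quad i,j\in\{1,2\},
$$
*such that*
$$
(\mathbf M_n-B_n)/A_n\Rightarrow H_\lambda\otimes H_\lambda
$$
*for some constants $B_n$ and $A_n>0$, with $A_n\le\omega(n)a_n$ for all large $n$.*

The convergence is along all integers, and the two components may be independent at each fixed time. If the correlations need not tend to zero, the classical scale can be kept.

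**Theorem 1.2.** *For every $\lambda\in(0,\infty)$ there are an ergodic standard sequence and constants $B_n=b_n+O(a_n(\ln\ln n)^3)$ such that*
$$
(\mathbf M_n-B_n)/a_n\Rightarrow H_\lambda\otimes H_\lambda .
$$

The next theorem gives the corresponding impossibility results.

**Theorem 1.3.** *Let $\lambda\in(0,\infty)$. Suppose that a standard sequence satisfies*
$$
\Big(\frac{M_n^{(1)}-B_n^{(1)}}{A_n^{(1)}},\frac{M_n^{(2)}-B_n^{(2)}}{A_n^{(2)}}\Big)\Rightarrow H_\lambda
$$
*for some constants $A_n^{(i)}>0$ and $B_n^{(i)}$. Then the following hold.*

*(i) $\limsup_{k\to\infty}|\rho_{ii}(k)|\ln k=\infty$ for $i=1,2$.*

*(ii) If $\sup_{k\ge1}\rho_{ii}(k)<1$ for some $i$, then $\min(A_n^{(1)},A_n^{(2)})/a_n\to\infty$.*

*(iii) It is impossible that $A_n^{(i)}=a_n$ and $B_n^{(i)}=b_n$ for both $i$ and all large $n$.*

By (i) and (ii), neither occurrence of $\omega$ in Theorem 1.1 can be replaced by a constant. For a fixed sequence, each of Assumptions A1 and A2 implies $\rho_{ij}(k)=O(1/\ln k)$. So the array is indispensable under these assumptions, and becomes unnecessary as soon as this bound is relaxed by any diverging factor.

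Section 2 relates these results to earlier work. It also states the transfer theorem behind Theorem 1.1 and a converse to the weak dependence theorem of Hashorva and Weng. All proofs are in Section 3.

## 2. Discussion and Extensions

The closest earlier work on fixed sequences is univariate. Mittal and Ylvisaker (1975) obtained a normal limit when the correlation decays regularly and more slowly than $1/\ln k$, and exhibited other limits under irregular decay. Li and Muirhead (2026) have weakened the regularity needed for the normal limit. The idea of letting a slowly decaying component dominate the maximum is due to Mittal and Ylvisaker. We let that component run through the rows of a triangular array. The passage between rows matters, since the limit must hold for every sample size.

Call $C(k)=(\mathbb E G_0^{(i)}G_k^{(j)})_{i,j}$ a *periodic covariance* if $G$ is a centred, stationary, periodic bivariate Gaussian sequence with variances at most 1. Given periodic covariances $C_1,C_2,\dots$, put
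$$
C_{j+\theta}=(1-\theta)C_j+\theta C_{j+1},\qquad 0\le\theta\le1.
$$
For a sequence with covariance $C_s$, let $\mathbf M(s)\in\mathbb R^4$ consist of the two maxima and the two negated minima over a full period.

**Theorem 2.1.** *Suppose that $(\mathbf M(s)-\boldsymbol\beta(s))/\alpha(s)\Rightarrow F$ as $s\to\infty$, where $\boldsymbol\beta(s)\in\mathbb R^4$, $\alpha(s)>0$, and $1/\alpha$ is locally bounded. For $\rho_0$ and $\omega$ as in Theorem 1.1 there is a standard sequence with $\rho_{12}(0)=\rho_0$, with correlations tending to zero, and with*
$$
|\rho_{ij}(k)|\le\omega(|k|)/\ln|k|,\qquad |k|\ge2,
$$
*such that $(\mathbf M_n-\mathbf B_n)/A_n\Rightarrow F$ for some $A_n>0$ and $\mathbf B_n\in\mathbb R^4$.*

In particular, the mixtures that Hashorva and Weng obtain under strong dependence do not require an array either.

**Corollary 2.2.** *Let $\lambda,\tau_{11},\tau_{22}\in(0,\infty)$ and $\tau_{12}^2\le\tau_{11}\tau_{22}$. Let $(Z_1,Z_2)$ be standard bivariate normal with correlation $\tau_{12}/\sqrt{\tau_{11}\tau_{22}}$. There is a standard sequence, with correlations as in Theorem 2.1, whose linearly normalised maxima have the limit distribution*
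$$
\mathbb E\,H_\lambda\big(x+\tau_{11}-\sqrt{2\tau_{11}}Z_1,\ y+\tau_{22}-\sqrt{2\tau_{22}}Z_2\big).
$$

Theorem 1.3(iii) rests on the following converse for arrays. It assumes neither stationarity nor decay of correlations.

**Theorem 2.3.** *For each $n$ let $X_{n,k}^{(i)}$, $1\le k\le n$, $i=1,2$, be jointly Gaussian standard normal variables with $\operatorname{corr}(X_{n,k}^{(1)},X_{n,k}^{(2)})=\rho_0(n)$. Put $\rho^*(n)=\max_{k,l}\operatorname{corr}(X_{n,k}^{(1)},X_{n,l}^{(2)})$. Suppose that, for some $\lambda\in(0,\infty)$, the row maxima satisfy*
$$
\mathbb P\big(M_n^{(1)}\le u_n(x),\,M_n^{(2)}\le u_n(y)\big)\to H_\lambda(x,y),\qquad x,y\in\mathbb R.
$$
*Then*
$$
\limsup_{n\to\infty}(1-\rho^*(n))\ln n\le\lambda^2\le\liminf_{n\to\infty}(1-\rho_0(n))\ln n.
$$
*In particular, (1.2) holds if the cross-correlations with $k\ne l$ are bounded by some $\sigma<1$.*

The impossibility results compare the Gaussian tails built into $H_\lambda$ with lower bounds for the tails of Gaussian maxima. Lemma 3.3 is a tail counterpart of the anti-concentration inequality of Belloni et al. (2024). Lemma 3.4 uses the disjoint-prism argument of Nazarov (2003). The correlation function in Theorem 1.2 comes from a generalised Riesz product, a classical device in harmonic analysis.

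The cross-correlation in Theorem 1.2 is not symmetric in the lag, unlike that in Theorem 1.1. We do not claim that the order $(\ln\ln n)^3$ is optimal. In particular, we leave open whether $B_n=b_n+O(a_n)$ is attainable.

## 3. Further Results and Proofs

Write $[n]=\{1,\dots,n\}$. We use three published results.

**(F1)** (Li and Shao (2002), Theorem 2.1.) If $\xi,\eta$ are Gaussian vectors with standard margins and correlations $r_{ij},r'_{ij}$, then
$$
\mathbb P(\xi_i\le v_i\ \forall i)-\mathbb P(\eta_i\le v_i\ \forall i)\le\frac1{2\pi}\sum_{i<j}(\arcsin r_{ij}-\arcsin r'_{ij})_+\exp\Big(-\frac{v_i^2+v_j^2}{2(1+\max(|r_{ij}|,|r'_{ij}|))}\Big).
$$

**(F2)** (Arratia et al. (1989), Theorem 1.) Let each of finitely many indicators $I_a$ be independent of $\{I_b:b\notin\mathcal B_a\}$, where $a\in\mathcal B_a$. Then
$$
\Big|\mathbb P\Big(\sum_a I_a=0\Big)-e^{-\sum_a\mathbb EI_a}\Big|\le\sum_a\sum_{b\in\mathcal B_a}\mathbb EI_a\,\mathbb EI_b+\sum_a\sum_{b\in\mathcal B_a\setminus\{a\}}\mathbb EI_aI_b .
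$$

**(F3)** (Hüsler and Reiss (1989).) If $(\xi,\eta)$ is standard bivariate normal with correlation $\varrho_n$ and $(1-\varrho_n)\ln n\to\mu^2\in[0,\infty]$, then
$$
n\,\mathbb P(\xi>u_n(x),\eta>u_n(x))\to2\Psi(\mu)e^{-x}.
$$

**Lemma 3.1.** *(a) Suppose that $U_n$ and $V_n$ have the same limit distribution, and that $\mathbb P(U_n\le x,V_n>x+\varepsilon)\to0$ for all $x$ and all $\varepsilon>0$. Then $U_n-V_n\to0$ in probability.*

*(b) For any stationary sequence $\eta$, any level $v$ and any integer $Q\ge1$,*
$$
\mathbb P\Big(\max_{[n]}\eta\le v<\max_{[n]+Q}\eta\Big)\le Q/n.
$$

**Proof.** (a) Every weak limit point $(U,V)$ has equal margins and satisfies $V\le U$ almost surely. Hence $U=V$.

(b) The events $E_k=\{\eta_{k-n},\dots,\eta_{k-1}\le v<\eta_k\}$ are equally likely, and $E_1,\dots,E_n$ are disjoint. So each has probability at most $1/n$. The event in question is contained in $E_{n+1}\cup\dots\cup E_{n+Q}$. $\square$

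Both constructions use the next lemma, which allows clusters of growing size. It holds equally along any subsequence of $n$.

**Lemma 3.2.** *For each $n$ let $\xi$ be a real stationary Gaussian sequence on $\mathbb Z$ or on $\mathbb Z/n\mathbb Z$ with standard margins. Suppose that its correlation function $r$ takes values in $[0,1)$ at non-zero lags, and that the support $\mathcal N$ of $r$ has $D=n^{o(1)}$ elements. Let $\xi'$ be an independent copy, and put*
$$
\eta=\varrho\xi+\sqrt{1-\varrho^2}\,\xi',\qquad\text{where }(1-\varrho)\ln n\to\lambda^2\in(0,\infty).
$$
*There is $\beta=b_n+O(a_n\ln(2D))$, depending only on $n$, $r$ and the index group, such that the vector $\mathbf M_n$ of $(\xi_k,\eta_k)_{k\in[n]}$ satisfies $(\mathbf M_n-\beta)/a_n\Rightarrow H_\lambda\otimes H_\lambda$.*

**Proof.** Call $k\in[n]$ a *peak* of $\xi$ if $\xi_k>\xi_l$ for all other $l\in(k+\mathcal N)\cap[n]$. Given $\xi_k=v$, this has probability
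$$
\pi_k(v)=\mathbb P\big(\xi_l-r(l-k)\xi_k<(1-r(l-k))v\ \text{ for all such }l\big).
$$
The function $\pi_k$ is non-decreasing, and it is log-concave by the theorem of Prékopa (1973) on marginals of log-concave functions. Let $\pi$ be the same function with the restriction $l\in[n]$ removed. Then $\pi\le\pi_k$, and $\pi$ does not depend on $k$.

*Step 1: a lower bound for $\pi$.* Put $v_0=\frac12\sqrt{\ln n}$. Suppose that $\xi_0>v_0$, and let $k$ maximise $\xi$ over $\mathcal N$. Either $k$ maximises $\xi$ over $k+\mathcal N$, or $\xi_l>v_0$ for some $l\in(\mathcal N+\mathcal N)\setminus\mathcal N$. Each such $\xi_l$ is independent of $\xi_0$. Therefore
$$
\Psi(v_0)\le D\int_{v_0}^\infty\pi\varphi+D^2\Psi(v_0)^2\le D\pi(2v_0)\Psi(v_0)+D\Psi(2v_0)+D^2\Psi(v_0)^2 .
$$
Since $\Psi(v_0)=n^{-1/8+o(1)}$ and $\Psi(2v_0)=n^{-1/2+o(1)}$, we get $\pi(2v_0)\ge1/(2D)$ for large $n$.

*Step 2: the intensity of peaks.* Put $S=\sum_{k\in[n]}\pi_k$, and define $\beta$ by $\int_\beta^\infty S\varphi=1$. Step 1 gives $\beta>2v_0$ and $1\le n\Psi(\beta)\le2D$. Hence $\beta=b_n+O(a_n\ln(2D))$ and $a_n\beta\to1$.

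On $[2v_0,\infty)$ the concave function $\ln\pi_k$ lies between $-\ln(2D)$ and $0$. Its slope on $[2.4v_0,\infty)$ is therefore between $0$ and $\ln(2D)/(0.4v_0)=o(1/a_n)$. The same bounds hold for the slope of $\ln S$.

Let $f_n(u)=a_n(S\varphi)(\beta+a_nu)$. It follows that $f_n(u)/f_n(0)\to e^{-u}$ locally uniformly, and that this ratio is at most $e^{-u/2}$ for $u\ge0$ and large $n$. Since $\int_0^\infty f_n=1$, we have $f_n(0)\to1$.

*Step 3: Poisson approximation.* Put $U_k=(\xi_k-\beta)/a_n$ and $V_k=(\eta_k-\beta)/a_n$. Then
$$
V_k=\varrho U_k+\frac{\sqrt{1-\varrho^2}\,\xi_k'-(1-\varrho)\beta}{a_n}.
$$
The last term is independent of $\xi$ and converges in distribution to $T$.

Fix $L>0$. Let $I_k^+$ indicate that $k$ is a peak, that $U_k>-L$, and that $U_k>x_1$ or $V_k>x_2$. Define $I_k^-$ in the same way from $(-\xi,-\eta)$ and levels $y_1,y_2$. By Step 2,
$$
\sum_k\mathbb EI_k^+\to\int_{-L}^\infty e^{-u}\,\mathbb P(u>x_1\text{ or }u+T>x_2)\,du .
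$$
By (1.1), the right side increases to $-\ln H_\lambda(x_1,x_2)$ as $L\to\infty$. The same applies to $I_k^-$.

Each $I_k^\pm$ is independent of the family of indicators with $l-k\notin\mathcal N+\mathcal N+\mathcal N$. Its mean is at most $p=\Psi(\beta-La_n)=n^{-1+o(1)}$. Two distinct indicators of the same sign with $l-k\in\mathcal N$ have product zero. Every other pair requires two non-positively correlated variables to exceed $\beta-La_n$, which has probability at most $p^2$. Thus the error in (F2) is at most $8nD^3p^2\to0$.

Now let $L=L_n\to\infty$ slowly enough for these limits to hold at all rational levels. Let $\mathbf M_n^*$ consist of the maxima of $U_k$ and $V_k$ over the peaks with $U_k>-L_n$, followed by the corresponding maxima for $(-\xi,-\eta)$. We have shown that $\mathbf M_n^*\Rightarrow H_\lambda\otimes H_\lambda$.

The global maximiser of $\xi$ is a peak, so $\max_{[n]}U\Rightarrow\Lambda$. The sequences $\pm\xi$ and $\pm\eta$ all have the same law. Hence each coordinate of $(\mathbf M_n-\beta)/a_n$ converges to $\Lambda$, and it dominates the corresponding coordinate of $\mathbf M_n^*$. Lemma 3.1(a) completes the proof. $\square$

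**Lemma 3.3.** *Let $\xi_k,\eta_k$, $k\in[n]$, be jointly Gaussian standard normal variables with $\mathbb E\xi_k\eta_l\le\sigma$ for all $k,l$, where $0\le\sigma<1$. For $c\in(0,1]$ put $\Delta=\max\xi-c\max\eta$. Then for $d\in\mathbb R$ and $\delta,v>0$,*
$$
\mathbb P(\Delta>d+(1-\sigma)\delta)\ge e^{-v\delta-\delta^2/2}\big(\mathbb P(\Delta>d)-n\Psi(v)\big).
$$

**Proof.** Fix $k$, regress all variables on $\xi_k$, and raise $\xi_k$ by $\delta$ while keeping the residuals fixed. Each $\xi_l$ rises by at most $\delta$, and each $c\eta_l$ by at most $\sigma\delta$. If $k$ was the first maximiser of $\xi$, it remains so, and $\Delta$ rises by at least $(1-\sigma)\delta$.

For $z\le v$ we have $\varphi(z+\delta)\ge e^{-v\delta-\delta^2/2}\varphi(z)$. With $k^*$ denoting the first maximiser, it follows that
$$
\mathbb P(k^*=k,\ \Delta>d+(1-\sigma)\delta)\ge e^{-v\delta-\delta^2/2}\,\mathbb P(k^*=k,\ \Delta>d,\ \xi_k\le v).
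$$
Now sum over $k$. $\square$

The *hazard rate* of a random variable $Y$ with density $f$ is $f(y)/\mathbb P(Y>y)$.

**Lemma 3.4.** *Let $(Y_l)$ be a finite Gaussian vector with arbitrary means and positive variances. At every level, the hazard rate of $\max_lY_l$ is at most the largest hazard rate of the $Y_l$.*

**Proof.** After deleting repeated coordinates, ties have probability zero. The maximum then has density $\sum_lf_l(y)p_l(y)$, where $f_l$ is the density of $Y_l$ and
$$
p_l(y)=\mathbb P(Y_m<y\ \forall m\ne l\mid Y_l=y).
$$

Write the $Y_l$ as affine functions of a vector $g$ of independent standard normals. Let $P_l$ be the set of $g$ with $Y_l>y$ whose orthogonal projection onto $\{Y_l=y\}$ satisfies $Y_m<y$ for all $m\ne l$. For $g\in P_l$, this projection is the unique nearest point of the convex set $\{\max_mY_m\le y\}$. Hence the sets $P_l$ are disjoint.

The Gaussian measure of $P_l$ is $\mathbb P(Y_l>y)p_l(y)$. Thus $\sum_l\mathbb P(Y_l>y)p_l(y)\le\mathbb P(\max_lY_l>y)$, which gives the claim. $\square$

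**Proof of Theorem 2.1.**

*Step 1: the construction.* For $t\ge3$ put
$$
g(t)=\min\Big(\ln\ln t,\inf_{k\ge e^t}\omega(k)\Big),\qquad w(t)=\inf_{3\le v\le t}\frac{g(v)}v,\qquad h(t)=tw(t).
$$
The function $g$ is positive, non-decreasing and unbounded. Consequently $w$ is non-increasing and tends to zero, while $h$ is non-decreasing and $h\le g$. Also $h(t)\ge\min(g(3)\sqrt t,g(\sqrt t))$ for $t\ge9$, so $h\to\infty$. The two monotonicity properties make $w$ continuous and give
$$
0\le w(v)-w(t)\le h(t)(1/v-1/t),\qquad3\le v\le t.\tag{3.1}
$$

Let $N_j$ be a common period of $C_j$ and $C_{j+1}$, and put $L_j=\max(j,N_j,\sup_{[j,j+1]}1/\alpha)$. Choose $3\le t_1<t_2<\cdots$ so that
$$
h(t_j)\ge L_j^6,\qquad w(t_{j+1})\le t_j^{-2}.\tag{3.2}
$$
Take $t_1$ so large that $w(t_1)$ is at most $1/8$, at most $(1-|\rho_0|)/2$, and at most $\omega(k)/\ln k$ for $2\le k<e^3$.

Let $\nu$ be the measure on $[t_1,\infty)$ with $\nu[t,\infty)=w(t)$, and write $j(v)=j$ for $v\in[t_j,t_{j+1})$. Define
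$$
R(0)=\begin{pmatrix}1&\rho_0\\ \rho_0&1\end{pmatrix},\qquad
R(k)=\int_{t_1}^\infty(1-|k|e^{-v})_+\,C_{j(v)}(k)\,\nu(dv),\quad k\ne0.\tag{3.3}
$$
The triangular kernel is positive definite, so the integral, taken for all $k\in\mathbb Z$, is a covariance function. At $k=0$ it is at most $2w(t_1)\mathrm{Id}\le R(0)$ in the matrix order. Adding a white noise shows that $R$ is the covariance of a standard sequence $X$.

For $k\ne0$, the entries of $R(k)$ are bounded in absolute value by $w(\max(t_1,\ln|k|))$. This gives the required bounds on the correlations.

*Step 2: a comparison array.* Put $t=\ln n$, and let $j=j(t)$, $w=w(t)$, $h=h(t)$ and
$$
s_n=j+w(t_{j+1})/w.
$$
Let $G$ have covariance $C_{s_n}$. Independently of $G$, let $Z_k$ be iid centred Gaussian pairs with covariance $R(0)-wC_{s_n}(0)$. Put $Y_k=\sqrt w\,G_k+Z_k$. This sequence has covariance $R(0)$ at lag zero and $wC_{s_n}(k)$ at other lags. Let $\sigma_i^2\in[1-w,1]$ be the variance of $Z_k^{(i)}$, and write $\boldsymbol\sigma=(\sigma_1,\sigma_2,\sigma_1,\sigma_2)$.

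Consider the $4N_j$ maxima of $\pm Z_k^{(i)}/\sigma_i$ over the residue classes modulo $N_j$ in $[n]$. We have $L_j\le\ln\ln t$, and $n\Psi(u_n(y))\sim e^{-y}$ uniformly for $|y|\le\ln\ln t$. So all these maxima lie within $L_ja_n$ of $b_n$, except with probability at most
$$
8e^{-L_j}+4L_j\exp\big(-e^{L_j}/(4L_j)\big)\to0 .
$$
Since $G$ is constant on each class, with probability tending to one,
$$
\|\mathbf M_n(Y)-b_n\boldsymbol\sigma-\sqrt w\,\mathbf M(s_n)\|_\infty\le L_ja_n.\tag{3.4}
$$
Set
$$
A_n=\sqrt w\,\alpha(s_n),\qquad\mathbf B_n=b_n\boldsymbol\sigma+\sqrt w\,\boldsymbol\beta(s_n).\tag{3.5}
$$
By (3.2), $L_ja_n/A_n\le1/L_j\to0$. Hence $(\mathbf M_n(Y)-\mathbf B_n)/A_n\Rightarrow F$.

Each coordinate of $\mathbf M(s_n)$ exceeds $-\sqrt h$ with probability tending to one, and $\sigma_ib_n\ge b_n-\sqrt2\,h/\sqrt t$. By (3.4), with probability tending to one all coordinates of $\mathbf M_n(Y)$ exceed
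$$
v_n=b_n-3h/\sqrt t .
$$

*Step 3: normal comparison.* For $1\le k<n$, let $d_k$ be the largest absolute entry of $R(k)-wC_{s_n}(k)$. Let $r_k\le1/8$ be the largest absolute entry of the two matrices themselves.

Apply (F1) in both directions to $(X,-X)$ and $(Y,-Y)$. Pairs with the same time index contribute nothing. For large $n$,
$$
2t-\ln(4\pi t)-9h\le v_n^2\le2t.
$$
On $[v_n,\infty]^4$, the distribution functions of $\mathbf M_n(X)$ and $\mathbf M_n(Y)$ therefore differ by at most a constant times
$$
\frac{te^{9h}}n\sum_{k=1}^{n-1}d_ke^{2tr_k}.\tag{3.6}
$$

Recall that $e^h\le\ln t$. The terms with $k\le\sqrt n$ contribute $O(te^{9h}n^{-1/4})\to0$. For $k>\sqrt n$ we have $r_k\le w(t/2)\le2h/t$. Thus the terms with $\sqrt n<k<ne^{-\sqrt t}$ contribute $O(te^{13h-\sqrt t})\to0$.

It remains to treat $ne^{-\sqrt t}\le k<n$. By the choice of $s_n$,
$$
wC_{s_n}=(w-w(t_{j+1}))C_j+w(t_{j+1})C_{j+1}.
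$$
This differs entrywise from $\int_t^\infty C_{j(v)}\,\nu(dv)$ by at most $2w(t_{j+2})\le2t^{-2}$. Moreover, $|(1-ke^{-v})_+-\mathbb I(v\ge t)|$ vanishes for $v<t-\sqrt t$, is at most $e^{-\sqrt t}$ for $v>t+\sqrt t$, and is at most 1 in between. By (3.1),
$$
d_k\le w(t-\sqrt t)-w(t+\sqrt t)+e^{-\sqrt t}+2t^{-2}=O(t^{-3/2}\ln\ln t).
$$
These terms contribute $O(t^{-1/2}(\ln t)^{14})$. Hence (3.6) tends to zero.

Taking one threshold equal to $v_n$ and the others infinite shows that the coordinates of $\mathbf M_n(X)$ also exceed $v_n$ with probability tending to one. The two distribution functions are therefore uniformly close on all of $\mathbb R^4$, and Step 2 finishes the proof. $\square$

**Proof of Theorem 1.1.** Let $\Sigma(\varrho)$ be the $2\times2$ correlation matrix with off-diagonal entry $\varrho$, and put $\varrho_j=\exp(-\lambda^2/(j\ln2))$. We alternate between doubling the period and increasing the correlation:
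$$
C_{2j-1}(k)=\mathbb I(2^j\mid k)\,\Sigma(\varrho_j),\qquad C_{2j}(k)=\mathbb I(2^{j+1}\mid k)\,\Sigma(\varrho_j),\qquad j\ge1.\tag{3.7}
$$

For $s\in(2j-1,2j+1]$ let $N=N(s)=2^{j+1}$, and put $N(1)=2$. Then $C_s(k)=r(k)\Sigma(\varrho)$ with $\varrho\in[\varrho_j,\varrho_{j+1}]$. Here $r$ is a correlation function on $\mathbb Z/N\mathbb Z$, supported in $\{0,N/2\}$, with $r(N/2)\in[0,1)$. Also $(1-\varrho)\ln N\to\lambda^2$ as $s\to\infty$.

Lemma 3.2, applied along an arbitrary sequence $s\to\infty$, yields scalars $\beta(s)$ with
$$
(\mathbf M(s)-\beta(s))/a_{N(s)}\Rightarrow H_\lambda\otimes H_\lambda.\tag{3.8}
$$
Theorem 2.1 now applies with $\alpha(s)=a_{N(s)}$. By (3.3) and (3.7), the correlations are even in $k$ and non-negative for $k\ne0$. By (3.5), the four centring constants coincide, and
$$
A_n/a_n\le\sqrt{2h(\ln n)}\le\omega(n)
$$
for large $n$. $\square$

**Proof of Corollary 2.2.** Let $\boldsymbol\tau=(\tau_{ij})$. Replace each $C_m$ in (3.7) by $c\,(C_m+2a_{N(m)}^2\boldsymbol\tau)$, with a constant $c>0$ that keeps all variances below 1.

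Apart from the factor $\sqrt c$, this adds to the periodic sequence at parameter $s$ an independent, time-constant vector
$$
(1+o(1))\,a_{N(s)}\big(\sqrt{2\tau_{11}}Z_1,\sqrt{2\tau_{22}}Z_2\big).
$$
By (3.8), Theorem 2.1 applies again. Shifting the centring of the $i$th maximum by $\tau_{ii}A_n$ gives the stated law. $\square$

**Proof of Theorem 1.2.**

*Step 1: the construction.* Put
$$
\ell_j=e^{\sqrt j},\qquad q_j=\lceil e^{\ell_j}\rceil,\qquad K_j=\lceil2\sqrt j\,\ell_j/\lambda^2\rceil,\qquad\kappa_j(m)=(1-|m|/K_j)_+.
$$
Then $\sum_{j>J}1/K_j\sim\lambda^2/\ell_J$ and $q_{j+1}/(K_jq_j)\to\infty$. Fix $j_0$ such that $K_j\ge2$ and $q_{j+1}\ge8K_jq_j$ for $j\ge j_0$. By induction,
$$
\sum_{i=j_0}^jK_iq_i\le q_{j+1}/4.\tag{3.9}
$$

Starting from $r_{j_0-1}(k)=\mathbb I(k=0)$, define
$$
r_j(k)=\sum_m\kappa_j(m)\,r_{j-1}(k-mq_j).
$$
The Fourier series of $r_j$ is a product of Fejér kernels, so $r_j$ is positive definite. By (3.9), $r_j$ vanishes for $|k|>q_{j+1}/4$. Consequently
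$$
r_j(k+mq_j)=\kappa_j(m)\,r_{j-1}(k),\qquad|k|\le q_j/2,\quad m\in\mathbb Z.\tag{3.10}
$$
Thus $r_j(0)=1$, and $0\le r_j<1$ elsewhere. The limit $r=\lim r_j$ is a correlation function, and it equals $r_j$ for $|k|\le q_{j+1}/2$.

Put $Q_J=q_{j_0}+\dots+q_J$. Iterating (3.10), which (3.9) permits, gives
$$
r(k+Q_I-Q_J)=r(k)\prod_{j=J+1}^I(1-1/K_j),\qquad I>J\ge j_0,\quad|k|\le q_{J+1}/2.\tag{3.11}
$$

Let $\xi$ be a centred stationary Gaussian sequence with covariance $r$. By (3.11), the limit in
$$
X_k^{(1)}=\xi_k,\qquad X_k^{(2)}=\lim_{I\to\infty}\xi_{k+Q_I}
$$
exists in $L^2$. This defines a standard sequence whose components both have correlation function $r$. It is not mixing, since $r(q_j)\to1$.

*Step 2: reduction to Lemma 3.2.* For large $n$ choose $J$ with $\sqrt{q_{J-1}q_J}\le n<\sqrt{q_Jq_{J+1}}$. Then
$$
Q_{J-1}=o(n),\qquad n\le q_{J+1}/2,\qquad\ln n\sim\ell_J,\qquad J\sim(\ln\ln n)^2.
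$$
The support of $r_J$ has size $D\le\prod_{j=j_0}^J2K_j$, so $\ln D=O(J^{3/2})=O((\ln\ln n)^3)$.

In particular $n^{-1}\sum_{k\le n}r(k)^2\to0$. By Wiener's theorem, the spectral measure of $\xi$ has no atoms, so $\xi$ is ergodic (Maruyama (1949)). The bivariate sequence is a factor of $\xi$ and is ergodic too.

Put $\eta_k=X^{(2)}_{k-Q_J}$ and $\varrho=\prod_{j>J}(1-1/K_j)$. For $|k|\le n$, (3.11) gives
$$
\mathbb E\xi_0\xi_k=\mathbb E\eta_0\eta_k=r_J(k),\qquad\mathbb E\xi_0\eta_k=\varrho\,r_J(k).
$$
Moreover $(1-\varrho)\ln n\to\lambda^2$. Lemma 3.2 therefore gives the required limit for $(\xi_k,\eta_k)_{k\in[n]}$, with $B_n=\beta$.

*Step 3: removal of the shift.* Write $\mathcal M(S)=(\max_S\eta-\beta)/a_n$. Since $M_n^{(2)}=\max_{[n]+Q_J}\eta$, we must show that
$$
\mathcal M([n]+Q_J)-\mathcal M([n])\to0
$$
in probability. The minimum is then handled by symmetry. By stationarity, we may treat the shifts $Q_{J-1}$ and $q=q_J$ separately. The shift $Q_{J-1}=o(n)$ is covered by the two parts of Lemma 3.1.

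For the shift $q$, note that $[n]+q\subset[n]\cup(S+q)$, where $S=\{k\in[n]:k>n-q\}$. Split $S$ into at most two intervals $S'$ of diameter at most $q/2$. By (3.10), on each of them
$$
\eta_{k+q}=\kappa\eta_k+\sqrt{1-\kappa^2}\,\eta'_k,\qquad\kappa=1-1/K_J,
$$
where $\eta'$ has standard margins and is independent of $(\eta_k)_{k\in S'}$. Evaluating at the maximiser of $\eta$ over $S'$ gives
$$
\max_{S'+q}\eta\ge\kappa\max_{S'}\eta+\sqrt{1-\kappa^2}\,Z,\qquad Z\sim N(0,1).
$$
The two maxima have the same mean. Therefore
$$
\mathbb E\Big|\max_{S'+q}\eta-\max_{S'}\eta\Big|\le2(1-\kappa)\,\mathbb E\max_{[n]}|\eta|+2\sqrt{1-\kappa^2}=o(a_n),
$$
because $K_J/\ln n\to\infty$. Hence $\mathcal M([n]+q)\le\mathcal M([n])+o_{\mathbb P}(1)$, and Lemma 3.1(a) applies. $\square$

**Proof of Theorem 2.3.** Let $N_n(x)$ count the $k\in[n]$ with $X_{n,k}^{(1)}>u_n(x)$. Since $\mathbb EN_n(x)\to e^{-x}$ and $\mathbb P(N_n(x)=0)\to\Lambda(x)$,
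$$
\mathbb E(N_n(x)-1)_+\to e^{-x}-1+\Lambda(x)\le e^{-2x}/2.\tag{3.12}
$$
Put
$$
\Theta_n(x,y)=\mathbb E\big[N_n(x)\,\mathbb I(M_n^{(2)}>u_n(y))\big].
$$
By (3.12), its limit points lie within $e^{-2x}/2$ of $1-\Lambda(x)-\Lambda(y)+H_\lambda(x,y)$. Using (1.1) and $\mathbb Ee^T=1$, we find that for fixed $d$ the limit points of $\Theta_n(x,x+d)$ are
$$
e^{-x}\int_0^\infty e^{-z}\,\mathbb P(z+T>d)\,dz+O(e^{-2x}),\qquad x\to\infty.\tag{3.13}
$$

*The second inequality.* For $d=0$ the integral in (3.13) equals $2\Psi(\lambda)$. Also
$$
n\,\mathbb P\big(X_{n,1}^{(1)}>u_n(x),X_{n,1}^{(2)}>u_n(x)\big)\le\Theta_n(x,x).
$$
If $(1-\rho_0(n))\ln n\to\mu^2$ along a subsequence, then (F3) and $x\to\infty$ give $\Psi(\mu)\le\Psi(\lambda)$. Thus $\mu\ge\lambda$.

*The first inequality.* Suppose that $(1-\rho^*(n))\ln n\ge\mu^2$ along a subsequence, for some finite $\mu>\lambda$. Let $M^{[k]}$ be the maximum of those $X_{n,l}^{(2)}$ that are non-negatively correlated with $X_{n,k}^{(1)}$, with $\max\emptyset=-\infty$. For $d\ge0$ put
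$$
\Gamma_n(x,d)=\sum_k\mathbb P\big(u_n(x)<X_{n,k}^{(1)}\le u_n(x+1),\ M^{[k]}>u_n(x+d)\big).
$$
The omitted, negatively correlated pairs contribute at most $n^2\Psi(u_n(x))^2\to e^{-2x}$. Apply (3.13) to $\Theta_n(x,x+d)-\Theta_n(x+1,x+d)$. This shows that the limit points of $\Gamma_n(x,d)$ are
$$
e^{-x}\psi(d)+O(e^{-2x}),\qquad\psi(d)=\int_0^1e^{-z}\,\mathbb P(z+T>d)\,dz.\tag{3.14}
$$

Condition on $X_{n,k}^{(1)}=v\ge u_n(x)$. Each variable in $M^{[k]}$ then has law $N(\rho v,\varsigma^2)$, where $\rho\ge0$ and
$$
\varsigma^2=1-\rho^2\ge(4\mu^2-o(1))a_n^2.
$$
Since $\varphi(y)/\Psi(y)\le y_++1$, its hazard rate at $u_n(x+z)$, $z\ge0$, is at most
$$
\frac{(1-\rho)u_n(x)+a_nz}{\varsigma^2}+\frac1\varsigma\le\frac{1+o(1)}{a_n}\Big(1+\frac z{4\mu^2}+\frac1{2\mu}\Big).
$$
The bound is uniform in $k$, $l$ and $v$. By Lemma 3.4 it also holds for $M^{[k]}$. Integrating the hazard rate over $0\le z\le d$, then integrating in $v$ and summing over $k$, gives
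$$
\Gamma_n(x,d)\ge(1-o(1))\exp\Big(-\frac{d^2}{8\mu^2}-d-\frac d{2\mu}\Big)\Gamma_n(x,0).
$$
Let $n\to\infty$ and then $x\to\infty$. By (3.14),
$$
\psi(d)\ge\psi(0)\exp\Big(-\frac{d^2}{8\mu^2}-d-\frac d{2\mu}\Big).
$$
However, $\psi(0)>0$, and $\psi(d)\le\mathbb P(T>d-1)\le e^{-(d-1)^2/(8\lambda^2)}$ for $d\ge1$. Since $\mu>\lambda$, this is a contradiction for large $d$.

Finally, the first inequality forces $\rho^*(n)\to1$. If the cross-correlations with $k\ne l$ are at most $\sigma<1$, then $\rho^*(n)=\rho_0(n)$ eventually, and (1.2) follows. $\square$

**Proof of Theorem 1.3.** We first show that
$$
\rho_{12}(k)<1\quad\text{for every }k.\tag{3.15}
$$
Otherwise one component is a fixed shift of the other. The two maxima then have a common continuous law, with median $v_n$ say. Lemma 3.1(b) gives $\mathbb P(M_n^{(1)}\le v_n,M_n^{(2)}\le v_n)\to1/2$. But the assumed convergence makes this limit equal to $2^{-2\Phi(\lambda)}<1/2$.

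The triangle inequality in $L^2$ also gives
$$
1-\rho_{ii}(k-l)\le2(1-\rho_{12}(k))+2(1-\rho_{12}(l)),\qquad i=1,2.\tag{3.16}
$$

*(ii)* Suppose that $\sup_{k\ge1}\rho_{ii}(k)=1-\varepsilon$ with $\varepsilon>0$. By (3.16), at most one $k$ has $1-\rho_{12}(k)<\varepsilon/4$. By (3.15), there is then $\sigma\in[0,1)$ with $\rho_{12}(k)\le\sigma$ for all $k$.

Suppose the conclusion fails. After exchanging the components if necessary, we have $A_n^{(1)}\le A_n^{(2)}$ and $A_n^{(1)}\le Ka_n$ along a subsequence, for some constant $K$. Apply Lemma 3.3 with
$$
c=A_n^{(1)}/A_n^{(2)},\qquad v=1/a_n,\qquad\delta=xA_n^{(1)}/(1-\sigma),\qquad x>0.
$$
Here $n\Psi(v)\to0$ and $\delta\to0$. The difference of the normalised maxima is $\Delta/A_n^{(1)}$ plus a constant. For $(U,V)\sim H_\lambda$, the portmanteau theorem and exchangeability therefore give
$$
\mathbb P(U-V\ge x-1)\ge e^{-Kx/(1-\sigma)}\,\mathbb P(U-V>-1)\ge\tfrac12e^{-Kx/(1-\sigma)}.\tag{3.17}
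$$

By (1.1), we may take $U=\max_mP_m$ and $V=\max_m(P_m+T_m)$. Here $\{P_m\}$ is a Poisson process with intensity $e^{-u}du$, and the $T_m$ are iid copies of $T$ independent of it. If $m^*$ indexes the largest point, then $U-V\le-T_{m^*}$, and $T_{m^*}$ is normal. This contradicts (3.17) for large $x$.

*(i)* Suppose that $|\rho_{ii}(k)|\le K/\ln k$ for $k\ge2$. Then $|\rho_{ii}(k)|\le\sigma$ for all $k\ge1$ and some $\sigma\in(0,1)$. Indeed, a correlation of modulus 1 at one lag would recur at all multiples of that lag.

Choose $0<\gamma<(1-\sigma)/(1+\sigma)$. Let $\widehat M_n$ be the maximum of $n$ standard normals with common correlation $K/(\gamma\ln n)$. Only lags below $n^\gamma$ contribute to (F1), so
$$
\mathbb P(M_n^{(i)}\le u_n(x))\le\mathbb P(\widehat M_n\le u_n(x))+n^{1+\gamma}e^{-u_n^2(x)/(1+\sigma)}.
$$
The last term tends to zero. Writing the equicorrelated variables as a common normal term plus iid terms shows that $(\widehat M_n-b_n)/a_n$ is tight. Together with $\mathbb P(M_n^{(i)}>u_n(x))\le n\Psi(u_n(x))$, this makes $(M_n^{(i)}-b_n)/a_n$ tight. Since the limit $\Lambda$ is non-degenerate, $A_n^{(i)}=O(a_n)$, which contradicts (ii).

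*(iii)* Suppose that the constants are the classical ones. By Theorem 2.3, there are a constant $K$ and lags $|k_n|<n$ with
$$
1-\rho_{12}(k_n)\le K/\ln n
$$
for all large $n$. By (3.15), $k_{n+1}\ne k_n$ for infinitely many $n$. For these $n$ put $m=|k_{n+1}-k_n|\in[1,2n]$. Then (3.16) gives $1-\rho_{11}(m)\le4K/\ln n$.

The number of $k\le2n$ for which both $X_k^{(1)}$ and $X_{k+m}^{(1)}$ exceed $u_{4n}(x)$ is at most $(N_{4n}(x)-1)_+$. A joint exceedance probability increases with the correlation, so (F3) and (3.12) yield
$$
\Psi(2\sqrt K)\,e^{-x}\le e^{-2x}/2.
$$
This is false for large $x$. $\square$
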